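\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\pP}{\pi^{\rm P}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\TV}{D_{\rm TV}}
\newcommand{\Hel}{D_{\rm H}}

\title{Learning the Population Policy: Minimax Rates for\\ Predictive Future-Conditioned Pretraining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reward-free pretraining fits a sequence policy to offline behavior that the policy class usually cannot represent. For DT-JEPA, Ni et al.\ bound the return gap between the learned policy and its population counterpart by an $\mathcal O(N^{-1/4})$ estimation term plus the square root of the approximation error. Recent guarantees for misspecified behavior cloning improve the first term but keep the second, so they do not vanish as the data grow. We determine the minimax rate of this gap, taken uniformly over downstream rewards. The approximation error is replaced by a smaller quantity, the midpoint defect, which is zero for log-convex classes however badly they are misspecified. We prove that 1) for the same estimator and under the same assumptions, all terms other than the midpoint defect vanish with $N$, and the prefactor $C_FH^2$ falls to at most $\sqrt{C_F}H^{3/2}$; and 2) no learner improves on our bound in expectation by more than a universal constant, jointly in the sample size, class size, horizon, occupancy mismatch, likelihood range, approximation error and defect. With zero defect and fixed positive approximation error, the optimal rate is $(N\log N)^{-1/4}$. Both results hold for trajectory segments and for complete trajectories.
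\end{abstract}

\section{Introduction}

Sequence policies such as the Decision Transformer (DT) are trained by predicting logged actions from a window of history and a conditioning variable~\citep{chen2021}. DT-JEPA~\citep{ni2026} takes this variable to be a predicted representation of the future, so that pretraining needs no rewards. The logged behavior is typically heterogeneous, while the action head is simple. It is therefore natural to compare the pretrained policy with the \emph{population policy}, which the same objective would return from unlimited data.

The main theorem of \citet[Theorem~2]{ni2026} makes this comparison, following the analysis of \citet{brandfonbrener2022}. With $N$ segments, horizon $H$, policy class $\Pi$, occupancy mismatch $C_F$, log-likelihood range $c_F$ and approximation error $\epsilon$, it states that with probability at least $1-\delta$,
\begin{equation}\label{eq:source}
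J(\bar\pi^{\rm P})-J(\bar{\hat\pi})\le
\mathcal O\!\left(C_FH^2\left[\sqrt{c_F}\left(\frac{\log(|\Pi|/\delta)}{N}\right)^{1/4}+\sqrt\epsilon\right]\right).
\end{equation}
Better bounds are available from the theory of behavior cloning. The robust estimator of \citet{rohatgi2025}, combined with subadditivity of the Hellinger distance, gives
\begin{equation}\label{eq:prior}
\mathcal O\!\left(H^{3/2}\sqrt{\epsilon+\log(|\Pi|/\delta)/N}\right).
\end{equation}
This bound and its successors~\citep{xu2026,liu2026} measure distance to the behavior policy. They therefore retain the approximation error, and \eqref{eq:prior} is vacuous for every $N$ once $\epsilon\ge1/H$. This leads to the question we study: \textit{How accurately can the population policy be learned when the class is misspecified, and which part of the approximation error must remain in the answer?}

We answer it in three steps. First, we compare the learned and population policies through their normalized geometric mean. The price is the \emph{midpoint defect} $\kappa\le\epsilon$, the most that such a mean can improve on the population policy. Second, we bound the variance of the log-likelihood ratio without assuming that any policy covers the actions of the behavior policy. Finally, we construct environments in which the population policy is determined by logged actions that it almost never takes.

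Theorems~2 and~3 give the resulting minimax rate, up to universal constants. A simplified form of the upper bound is
\begin{equation}\label{eq:simple}
J(\bar\pi^{\rm P})-J(\bar{\hat\pi})\le
\mathcal O\!\left(\sqrt{C_F}\,H^{3/2}\left[\sqrt{c_F}\left(\frac{\log(|\Pi|/\delta)}{N}\right)^{1/4}+\sqrt\kappa\right]\right).
\end{equation}
The full bound also recovers \eqref{eq:prior} in expectation. When $\kappa=0$ it tends to zero for every $\epsilon$.

\section{Preliminaries}

\subsection{Predictive Future-Conditioned Policies}

Fix a Markov decision process (MDP) with horizon $H$. At step $h$ the agent sees the window $x_h=(s_{h-K+1:h},a_{h-K+1:h-1})$, padded when $h<K$. A given predictor draws $\hat F_h\sim q_\eta(\cdot\mid x_h)$, and a policy $\pi$ draws $a_h\sim\pi(\cdot\mid z_h)$, where $z_h=(x_h,\hat F_h)$. The behavior policy $\beta(\cdot\mid x_h)$ ignores $\hat F_h$. All policies have densities with respect to a common measure on actions.

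Let $\PP^\pi$ be the law of $(z_h,a_h)_{h\le H}$, and let $d_\pi$ be the law of $z_h$ averaged over $h$. The states and actions under $\PP^\pi$ are distributed as under the marginal policy $\bar\pi(a\mid x)=\int\pi(a\mid x,F)\,q_\eta(dF\mid x)$. For a reward $r:\mathcal S\times\mathcal A\to[0,1]$, write $J_r(\bar\pi)=\E^\pi\sum_h r(s_h,a_h)$.

We use $\Hel^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, which satisfies $\TV^2\le\Hel^2\le\KL$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants only.

\subsection{Offline Data and Assumptions}

The learner receives $N$ independent samples of one of two kinds.
\begin{itemize}
\item \textbf{Segments}, as in \citet{ni2026}. A sample is a pair $(z,a)$ with $z\sim d_\beta$ and $a\sim\beta$. Set $L=H$.
\item \textbf{Trajectories}, as in \citet{foster2024} and \citet{rohatgi2025}. A sample consists of all $H$ pairs $(z_h,a_h)$, drawn from $\PP^\beta$. Set $L=1$.
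\end{itemize}
The loss $\ell_\pi$ of a sample is the sum of $-\log\pi(a\mid z)$ over its pairs, and $\widehat{\mathcal R}(\pi)$ is the average loss on the data. Up to a constant independent of $\pi$, the expected loss is
\begin{equation}
\cE(\pi)=\frac1L\,\E^\beta\sum_{h=1}^H\KL\big(\beta(\cdot\mid x_h)\,\|\,\pi(\cdot\mid z_h)\big)=\frac1L\KL(\PP^\beta\|\PP^\pi).
\end{equation}
The population policy $\pP$ is any fixed minimizer of $\cE$ over $\Pi$. We assume:
\begin{itemize}
\item[(A1)] $|\Pi|\le M$, where $M\ge2$;
\item[(A2)] $d_{\pP}\le C_F\,d_\beta$;
\item[(A3)] $|\ell_\pi-\ell_{\pP}|\le c_F$ almost surely on the data for all $\pi\in\Pi$, where $c_F\ge1$;
\item[(A4)] $\cE(\pP)\le\epsilon<\infty$.
\end{itemize}
For segments these follow from the assumptions behind \eqref{eq:source}; we comment on $c_F<1$ after Theorem~2. Indeed, the occupancy ratio is the same for $z$ as for $x$, and (A3) holds when all losses lie in an interval of length $c_F$. Note that $c_F$ and $\epsilon$ are measured per sample.

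Because the downstream reward is unknown during pretraining, we evaluate a policy by
\begin{equation}\label{eq:gap}
\Gap(\pi)=\sup_r\big[J_r(\bar\pi^{\rm P})-J_r(\bar\pi)\big]\le H\,\TV(\PP^{\pP},\PP^\pi).
\end{equation}

\section{Method}

This section first converts excess log loss into a return gap without passing through the behavior policy. It then gives the finite-sample bound and the matching lower bound.

\subsection{Motivation}

The proofs of \eqref{eq:source} and \eqref{eq:prior} apply the triangle inequality through $\beta$, which charges for the distance to $\beta$ even when $\hat\pi=\pP$. We use instead the geometric midpoint
\[
\pi_{1/2}(a\mid z)\propto\sqrt{\pi(a\mid z)\,\pP(a\mid z)}.
\]
If $\pi$ is far from $\pP$ but has almost the same risk, then $\pi_{1/2}$ has substantially smaller risk than both. This is the parallelogram argument from the theory of projections onto log-convex sets~\citep{csiszar2003}. Accordingly, we say that the \emph{midpoint defect} is at most $\kappa\in[0,\epsilon]$ if
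\begin{equation}\label{eq:kappa}
\cE(\pP)-\cE(\pi_{1/2})\le\kappa\qquad\text{for all }\pi\in\Pi.
\end{equation}
This is not an additional assumption: $\kappa=\epsilon$ is always valid because $\cE\ge0$.

The defect can be far smaller than $\epsilon$. It is zero for classes closed under geometric midpoints, such as linear softmax heads with a convex parameter set. For the Gaussian heads $\mathcal N(\mu_\pi(z),\sigma_a^2I)$ of DT-JEPA, the midpoint is Gaussian with the averaged mean. For segments one can therefore take
\[
\kappa=\E\big\|\mu_{\pP}(z)-\E[a\mid z]\big\|^2/(2\sigma_a^2).
\]
Only the error in the conditional mean counts here, whereas $\epsilon$ also charges for multimodal behavior and for a wrong variance.

\subsection{Midpoint-Based Policy Comparison}

Define the excess risk and the Bhattacharyya distance per sample by
\[
g(\pi)=\cE(\pi)-\cE(\pP),\qquad
b(\pi)=\frac1L\,\E^\beta\sum_{h=1}^H\left(-\log\int\sqrt{\pi(a\mid z_h)\,\pP(a\mid z_h)}\,da\right).
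\]
With $p=\min\{1,L\epsilon\}$, let
\begin{equation}\label{eq:psi}
\Psi(x)=\min\Big\{1,\ \sqrt{Lx}+\min\big\{p,\sqrt{p\,C_FLx}\big\}\Big\}.
\end{equation}

\noindent\textbf{Theorem 1.}
\textit{Let $\Pi$ be a possibly infinite class satisfying (A2)--(A4) and \eqref{eq:kappa}. Every $\pi\in\Pi$ satisfies}
\begin{equation}
b(\pi)\le\kappa+\tfrac12g(\pi)\qquad\textit{and}\qquad\Gap(\pi)\le11H\,\Psi\big(b(\pi)\big).
\end{equation}

\noindent\textit{Proof:} See Appendix~\ref{app:t1}. The first summand of $\Psi$ accounts for episodes of $\pP$ that $\beta$ generates with comparable likelihood. The remaining episodes have probability $\mathcal O(p)$, and the occupancy mismatch is paid only on them.

\subsection{Finite-Sample Bound for Reward-Free Pretraining}

For a complexity level $\rho>0$, define
\begin{equation}\label{eq:delta}
\omega(\rho)=\min\left\{\epsilon,\ c_F\sqrt\rho,\ c_F\sqrt{\frac{\epsilon\rho}{c_F+\log(e+\epsilon/\rho)}}\right\},
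\qquad \Delta(\rho)=\kappa+\rho+\omega(\rho).
\end{equation}

\noindent\textbf{Theorem 2.}
\textit{Assume (A1)--(A4) and \eqref{eq:kappa}, for either kind of sample, and let $\hat\pi$ minimize $\widehat{\mathcal R}$ over $\Pi$. With $\rho=(\log M)/N$,}
\begin{equation}\label{eq:mainE}
\E\,\Gap(\hat\pi)\lesssim H\,\Psi\big(\Delta(\rho)\big).
\end{equation}
\textit{With $\rho=\log(2M/\delta)/N$, with probability at least $1-\delta$,}
\begin{equation}\label{eq:mainP}
\Gap(\hat\pi)\lesssim H\,\Psi\!\left(\Delta(\rho)+\frac{c_F\log(2/\delta)}{N}\right).
\end{equation}
\textit{Both bounds hold more generally for any $\hat\pi\in\Pi$ with $\widehat{\mathcal R}(\hat\pi)\le\widehat{\mathcal R}(\pP)+\rho$.}

\medskip
\noindent\textit{Proof:} See Appendix~\ref{app:t2}.

For $\rho\le1$, the argument of $\Psi$ in \eqref{eq:mainP} is at most $\kappa+3c_F\sqrt\rho$. Since $\Psi(x)\le2\sqrt{C_FLx}$, this gives \eqref{eq:simple}, which is trivial for $\rho>1$. If the likelihood range is below one, \eqref{eq:simple} still holds by Theorem~1 and Hoeffding's inequality. Thus \eqref{eq:source} is improved by a factor of at least order $\sqrt{C_FH}$, and $\epsilon$ is replaced by $\kappa$.

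Moreover, $\Delta\le2\epsilon+\rho$ and $p\le\sqrt{L\epsilon}$, so \eqref{eq:mainE} is never larger in order than $H\sqrt{L(\epsilon+\rho)}$. This is the rate \eqref{eq:prior} for segments, and the rate implied by \citet{rohatgi2025} for trajectories. Table~\ref{tab:rates} shows the gain over it. Even with no control of $C_F$, the part of the error that persists when $\kappa=0$ falls from $H\sqrt{H\epsilon}$ to $H\cdot H\epsilon$.

\begin{table}[t]
\centering
\caption{Bounds on the return gap from segments, up to constants. Here $\rho$ is the logarithm of the class size divided by $N$, and confidence terms are omitted. The last two rows are relaxations of \eqref{eq:mainE}.}
\label{tab:rates}
\medskip
\begin{tabular}{lll}
\toprule
Result & Bound & Limit as $N\to\infty$ if $\kappa=0$\\
\midrule
\citet{ni2026} & $C_FH^2(\epsilon+c_F\sqrt\rho)^{1/2}$ & $C_FH^2\sqrt\epsilon$\\
From \citet{rohatgi2025} & $H^{3/2}(\epsilon+\rho)^{1/2}$ & $H^{3/2}\sqrt\epsilon$\\
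Theorem 2, ignoring $C_F$ & $H^{3/2}(\kappa+\rho+\sqrt{c_F\epsilon\rho})^{1/2}+H^2\epsilon$ & $H^2\epsilon$\\
Theorem 2 & $\sqrt{C_F}H^{3/2}(\kappa+\rho+\sqrt{c_F\epsilon\rho})^{1/2}$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

The next result treats infinite classes, removes the defect from any finite class by enlarging it, and gives a faster rate for Gaussian heads.

\medskip
\noindent\textbf{Corollary 1.}
\begin{itemize}
\item[(a)] \textit{Let $\Pi$ be closed under geometric midpoints and satisfy (A2)--(A4), with the population and empirical minima attained. Suppose that $M-1$ of its members approximate every member within $1/(2HN)$ in the distance $\sup|\log(\pi/\pi')|$. Then the empirical minimizer satisfies \eqref{eq:mainE} and \eqref{eq:mainP} with $\kappa=0$.}
\item[(b)] \textit{Let $\pi_1,\dots,\pi_M$ have finite risk and satisfy $|\log(\pi_i/\pi_j)|\le c_F$ everywhere. Let $\pP$ and $C_F$ refer to the class of all $\pi_w\propto\prod_j\pi_j^{w_j}$, with $w$ in the simplex. One pass of exponentiated gradient over $N$ segments returns $\hat\pi$ such that, with probability at least $1-\delta$,}
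\[
\Gap(\hat\pi)\lesssim\sqrt{C_Fc_F}\,H^{3/2}\big(\log(M/\delta)/N\big)^{1/4}.
\]
\item[(c)] \textit{In Theorem~2 for segments, suppose that the policies are $\mathcal N(\mu_\pi(z),\sigma_a^2I)$, and that all means and logged actions lie in a set of diameter $R$. Then, with probability at least $1-\delta$,}
\[
\Gap(\hat\pi)\lesssim H\,\Psi\big(\kappa+(1+R^2/\sigma_a^2)\log(2M/\delta)/N\big).
\]
\end{itemize}

\noindent\textit{Proof:} See Appendix~\ref{app:cor}. In part (b) the comparator is the population policy of the enlarged class.

\subsection{Minimax Optimality}

Every term in \eqref{eq:psi} and \eqref{eq:delta} is needed, including the logarithm.

\medskip
\noindent\textbf{Theorem 3.}
\textit{Let $K\ge1$, $H\ge2K+2$, $N\ge1$, $M\ge2$, $C_F\ge2$, $c_F\ge1$ and $0\le\kappa\le\epsilon$, and put $\rho=(\log M)/N$. For either kind of sample, there are a class $\Pi$ and a finite family of pairs of an MDP and a behavior policy, each satisfying (A1)--(A4) and \eqref{eq:kappa}, such that every learner has}
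\begin{equation}
\E\,\Gap(\hat\pi)\gtrsim H\,\Psi\big(\Delta(\rho)\big)
\end{equation}
\textit{on some member of the family. The learner may know the family and may return any randomized history-dependent policy. All log-densities of the policies in $\Pi$ lie in one interval of length $c_F$.}

\medskip
\noindent\textit{Proof:} See Appendix~\ref{app:t3}.

The minimax expected gap is therefore of order $H\Psi(\Delta(\rho))$, and log-loss minimization attains it without knowing any of the parameters. Taking $\kappa=\epsilon$ shows that \eqref{eq:prior} cannot be improved in terms of the original parameters alone. Taking $\kappa=0<\epsilon$ and letting only $N$ grow gives the rate $(N\log N)^{-1/4}$. Hence the exponent $1/4$, which is loose in \eqref{eq:source}, is the correct one once the approximation term is removed.

\section{Conclusion}

We determined the minimax rate at which a reward-free pretrained policy approaches its population counterpart. The error that persists with unlimited data is governed by the midpoint defect. The rest of the misspecification slows convergence but does not prevent it. Our upper bounds hold simultaneously for all rewards. The lower bound uses the supremum over rewards only for its dependence on $\log M$, and we do not determine that dependence for a reward fixed in advance. We also do not claim that the dependence on $\delta$ in \eqref{eq:mainP} is optimal.

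\appendix
\section{Related Work}

\subsection{Conditional Sequence Modeling and Behavior Cloning}

The $N^{-1/4}$ analysis of conditioned policies is due to \citet{brandfonbrener2022}, and \citet{ni2026} adapt it to predicted latents. \citet{foster2024} obtain horizon-free Hellinger bounds for log-loss cloning. \citet[Theorem~3.1]{rohatgi2025} achieve a constant approximation factor under misspecification. Their guarantee measures misspecification in Hellinger distance, which can be smaller than $\epsilon$, and it needs no likelihood range. It bounds the distance to the behavior policy, which does not tend to zero. The same is true of the forward-KL bounds of \citet{xu2026} and the reverse-KL bounds of \citet{liu2026}.

Optimizing the free parameter in the oracle inequality of \citet{xu2026} yields an excess risk with a product term in $\sqrt{\epsilon\rho}$. This is the closest precedent we know for $\omega$. It requires a uniform bound on $\log(\beta/\pi)$, which we do not assume. Their $N^{-1/2}$ lower bound concerns the excess risk of proper learners, whereas Theorem~3 concerns the returns of arbitrary learners. \citet{zhang2026} argue that bounds based on distance to the expert are pessimistic and develop reward-dependent guarantees for online imitation. \citet{schlag2026} study convergence to the population reward parameter in inverse reinforcement learning.

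\subsection{Estimation in Misspecified Models}

The first inequality of Theorem~1 is an approximate, conditional form of the parallelogram argument for log-convex sets~\citep{csiszar2003}. The importance of convexity under misspecification is well established~\citep{lee1998,kleijn2006,rigollet2012,grunwald2020}. In particular, \citet{grunwald2017} distinguish benign from harmful misspecification by whether mixtures improve on the best model; $\kappa$ is an analogue for geometric mixtures. \citet{barber2021} show that the log-concave projection can be harder to estimate in Hellinger distance than a well-specified density.

Our lower bound borrows two ideas. One is that the log loss is nearly linear on outcomes that the model considers unlikely, as exploited by \citet{hazan2014} for logistic regression. The other is to hide information behind random labels in a large state space, as in \citet{foster2022}.

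\section{Proofs}

We abbreviate $\PP=\PP^{\pP}$ and $c=c_F$. The function $\Psi$ is nondecreasing and concave, and $\Psi(Bx)\le\sqrt B\,\Psi(x)$ for $B\ge1$.

\subsection{Proof of Theorem 1}\label{app:t1}

The first lemma is known, with a better constant~\citep{jayram2009,fhqr2024}. We include a short proof.

\medskip
\noindent\textbf{Lemma 1.}
\textit{For history-dependent policies $\pi,\pi'$, let $D_h$ be the Hellinger distance between their action laws at step $h$. Then $\Hel^2(\PP^\pi,\PP^{\pi'})\le13\,\E^\pi\sum_hD_h^2$.}

\medskip
\noindent\textit{Proof.}
Work under $\PP^\pi$. Put $y_h=\sqrt{\pi'(a_h)/\pi(a_h)}-1\ge-1$, $Y=\sum_hy_h$ and $\Sigma=\E\sum_hD_h^2$. Given the history before $a_h$, the variable $y_h$ has mean $-D_h^2/2$ and second moment at most $D_h^2$. Thus $\E Y=-\Sigma/2$ and $\E\sum_hy_h^2\le\Sigma$. Since $Y$ is at most the martingale $\sum_h(y_h+D_h^2/2)$, we also have $\E Y_+^2\le\Sigma$. We claim that
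\[
1-\prod_h(1+y_h)\le-Y+Y_+^2+5\sum_hy_h^2 .
\]
If all $y_h\ge-1/2$, this follows from $1-x\le-\log x$ and $\log(1+y)\ge y-y^2$. Otherwise the right side is at least $-1/4+5/4=1$. The left side has mean $\Hel^2(\PP^\pi,\PP^{\pi'})/2$, and the right side has mean at most $13\Sigma/2$. \hfill$\square$

\medskip
By (A4), $\PP^\beta\ll\PP$. On histories up to $z_h$ the density is $Z_h=\prod_{k<h}\beta(a_k\mid x_k)/\pP(a_k\mid z_k)$. For $W\ge4$, let $T$ be the first $h\le H$ with $Z_h<1/W$, or $\infty$ if there is none, and let $A=\{T\le H\}$. Let $\pi^-$ follow $\pi$ at steps $h<T$ and $\pP$ at steps $h\ge T$. Let $\pi^+$ do the reverse.

\medskip
\noindent\textbf{Lemma 2.}
\textit{We have $\PP(A)\le4L\epsilon$, $\ \PP^\beta(A)\le4L\epsilon/W$, and $\Hel^2(\PP,\PP^{\pi^-})\le26WL\,b(\pi)$.}

\medskip
\noindent\textit{Proof.}
First, $\PP^\beta(A)=\E_\PP[Z_T\mathbf 1_A]\le\PP(A)/W\le\PP(A)/4$. Hence
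\[
\PP(A)/4\le\big(\sqrt{\PP(A)}-\sqrt{\PP^\beta(A)}\big)^2\le\Hel^2(\PP^\beta,\PP)\le L\epsilon,
\]
which proves the first two claims. Let $D(z)=\Hel(\pi(\cdot\mid z),\pP(\cdot\mid z))$. From $1-x\le-\log x$,
\begin{equation}\label{eq:hb}
\E^\beta\sum_hD^2(z_h)\le2L\,b(\pi).
\end{equation}
Since $\mathbf 1\{h<T\}\le WZ_h$, Lemma~1 gives $\Hel^2(\PP,\PP^{\pi^-})\le13W\,\E^\beta\sum_hD^2(z_h)$. \hfill$\square$

\medskip
\noindent\textit{Proof of Theorem 1.}
By (A3) and (A4), $\int\sqrt{\pi\pP}\,da>0$ for $d_\beta$-almost every $z$. Taking expectations in $\log\pi_{1/2}=\frac12\log\pi+\frac12\log\pP-\log\int\sqrt{\pi\pP}\,da$ gives
\[
\cE(\pi_{1/2})=\cE(\pP)+\tfrac12g(\pi)-b(\pi).
\]
Together with \eqref{eq:kappa}, this proves the first inequality.

For the second, take $W=4$ and write $b=b(\pi)$. For any policy $\pi'$,
\[
\TV(\PP,\PP^{\pi'})=\E_\PP\Big(1-\prod_h\pi'(a_h)/\pP(a_h)\Big)_+ .
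\]
The product for $\pi$ is the product for $\pi^-$ times the product for $\pi^+$. As $(1-xy)_+\le(1-x)_++(1-y)_+$ for $x,y\ge0$,
\[
\TV(\PP,\PP^\pi)\le\TV(\PP,\PP^{\pi^-})+\TV(\PP,\PP^{\pi^+}).
\]
By Lemma~2, the first term is at most $\sqrt{104Lb}$. The laws in the second term agree outside $A$ and give $A$ the same mass. That term is therefore at most $\PP(A)$, and by Cauchy--Schwarz it is also at most $\sqrt{\PP(A)}\,\Hel(\PP,\PP^{\pi^+})$. Lemma~1, (A2) and \eqref{eq:hb} give
\[
\Hel^2(\PP,\PP^{\pi^+})\le13\,\E_\PP\sum_hD^2(z_h)\le26\,C_FLb .
\]
Since $\PP(A)\le4p$, the second term is at most $\min\{4p,\sqrt{104\,pC_FLb}\}$. Now use \eqref{eq:gap} and $\TV\le1$. \hfill$\square$

\subsection{Proof of Theorem 2}\label{app:t2}

Let $Q_\pi=d_\beta\otimes\pi$ for segments and $Q_\pi=\PP^\pi$ for trajectories, and let $f_\pi$ be its density. In both cases the data have law $Q_\beta$, and $\cE(\pi)=\KL(Q_\beta\|Q_\pi)$. For one sample, put
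\[
U=\log\frac{f_\beta}{f_{\pP}},\qquad V_\pi=\log\frac{f_\beta}{f_\pi},\qquad X_\pi=V_\pi-U=\ell_\pi-\ell_{\pP}.
\]
Then $\E X_\pi=g(\pi)\ge0$ and $|X_\pi|\le c$. The function $\phi(x)=x-1+e^{-x}$ satisfies $\phi(x)\ge(|x|-1)_+$. Since $\E e^{-U}\le1$ and $\E e^{-V_\pi}\le1$,
\begin{equation}\label{eq:phi}
\E\phi(U)\le\epsilon,\qquad\E\phi(V_\pi)\le\epsilon+g(\pi).
\end{equation}

A hat over a random variable denotes its average over the $N$ samples. We use Bernstein's inequality in the following form \citep[Theorem~2.10]{blm2013}: if $Y\le B$ with $B>0$, then with probability at least $1-e^{-Nx}$,
\begin{equation}\label{eq:bern}
\hat Y-\E Y\le\sqrt{2x\,\E Y^2}+Bx/3 .
\end{equation}

The main step is the following variance bound.

\medskip
\noindent\textbf{Lemma 3.}
\textit{For every $\pi\in\Pi$ and $w\ge4$,}
\[
\E X_\pi^2\le104\,e^w\,b(\pi)+\big(7\epsilon+2g(\pi)\big)\frac{c^2}{\max\{c,w\}} .
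\]

\noindent\textit{Proof.}
Drop the dependence on $\pi$ from $X,V,b,g$. Let $S=|U|+|V|$, so that $|X|\le\min\{c,S\}$. We use the inequality $\min\{c,x\}^2\le xc^2/\max\{c,x\}$ for $x\ge0$.

On $\{S>w\}$ we have $\phi(U)+\phi(V)\ge S-2\ge S/2$. Hence, by \eqref{eq:phi},
\[
\E[X^2;S>w]\le\frac{c^2}{\max\{c,w\}}\,\E[S;S>w]\le(4\epsilon+2g)\frac{c^2}{\max\{c,w\}} .
\]

On $\{S\le w\}$ we have $f_\beta\le e^{w/2}\sqrt{f_{\pP}f_\pi}$. Also
$(\sqrt{f_{\pP}}-\sqrt{f_\pi})^2=4\sqrt{f_{\pP}f_\pi}\sinh^2(X/4)\ge\sqrt{f_{\pP}f_\pi}\,X^2/4$. Therefore
\begin{equation}\label{eq:pointwise}
f_\beta X^2\le4e^{w/2}\big(\sqrt{f_{\pP}}-\sqrt{f_\pi}\big)^2\qquad\text{on }\{S\le w\}.
\end{equation}
For segments, the right side integrates to at most $8e^{w/2}b$ by \eqref{eq:hb}, and the proof is complete.

For trajectories, apply Lemma~2 with $W=e^{w/2}$ and $L=1$. Outside $A$ we have $f_\pi=f_{\pi^-}$, so \eqref{eq:pointwise} gives
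\[
\E[X^2;\,S\le w,\,A^c]\le4e^{w/2}\Hel^2(\PP,\PP^{\pi^-})\le104\,e^wb .
\]
Finally, since $4we^{-w/2}\le3$ for $w\ge4$,
\[
\E[X^2;\,S\le w,\,A]\le\min\{c,w\}^2\cdot4\epsilon e^{-w/2}\le\frac{3\epsilon c^2}{\max\{c,w\}} .
\]
Adding the three parts proves the lemma. \hfill$\square$

\medskip
\noindent\textit{Proof of Theorem 2.}
If $\rho>1$, then $\Psi(\Delta)=1$ and there is nothing to prove. Assume $\rho\le1$ and write
\[
y=\epsilon/\rho,\qquad\Lambda=c+\log(e+y),\qquad\omega_*=c\sqrt{\epsilon\rho/\Lambda}=c\rho\sqrt{y/\Lambda}.
\]
The only property of $\hat\pi$ that we use is $\hat X_{\hat\pi}\le\rho$.

\medskip
\noindent\textbf{Case 1: $\epsilon>c\rho$.}
Here $\omega_*\le\sqrt{c\epsilon\rho}\le\epsilon$, so $\omega=\min\{c\sqrt\rho,\omega_*\}$. Fix $\tau\ge1$ and apply \eqref{eq:bern} to each $-X_\pi$. With probability at least $1-Me^{-\tau N\rho}$, every $\pi\in\Pi$ with $\hat X_\pi\le\rho$ satisfies
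\begin{equation}\label{eq:basic}
g(\pi)\le\sqrt{2\tau\rho\,\E X_\pi^2}+2\tau c\rho .
\end{equation}
Using $\E X_\pi^2\le c^2$ gives $g(\pi)\le4\tau c\sqrt\rho$.

For a second bound, take $w=4+\frac14\log(e+y)$, so that $\max\{c,w\}\ge\Lambda/5$. Lemma~3 and Theorem~1 give
\[
\E X_\pi^2\lesssim(e^w+c)\big(\kappa+g(\pi)\big)+\epsilon c^2/\Lambda .
\]
Insert this in \eqref{eq:basic} and absorb $g(\pi)/2$ into the left side by the arithmetic--geometric mean inequality. This yields
\[
g(\pi)\lesssim\kappa+\tau\big(e^w\rho+c\rho+\omega_*\big).
\]
Since $y>c\ge1$, we have $\Lambda\le3y$ and thus $c\rho\le\sqrt3\,\omega_*$. We also have $c^2/\Lambda\ge1/(1+\log(e+y))$, so
\[
e^w\rho=e^4(e+y)^{1/4}\rho\lesssim\rho\sqrt{\frac{y}{1+\log(e+y)}}\le\omega_* .
\]
Combining the two bounds on $g$ with Theorem~1 gives $b(\hat\pi)\lesssim\kappa+\tau\omega$ on the event above.

For \eqref{eq:mainP}, take $\tau=1$ and apply Theorem~1. For \eqref{eq:mainE}, the failure probability is $M^{1-\tau}\le2^{1-\tau}$. Integrating over $\tau$ gives $\E b(\hat\pi)\lesssim\Delta$, and Theorem~1 and Jensen's inequality finish this case.

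\medskip
\noindent\textbf{Case 2: $\epsilon\le c\rho$.}
Now $\Lambda\le3c$, so $\omega_*^2\ge c\epsilon\rho/3\ge\epsilon^2/3$. Also $c\sqrt\rho\ge\epsilon$. Hence $\epsilon\le\sqrt3\,\omega$, and we can afford to pass through $\beta$. We use the exponential-moment argument for maximum likelihood~\citep{zhang2006}, with a truncation.

Let $U'=\min\{U,c+1\}$ and $\mathsf h_\pi=\Hel^2(Q_\beta,Q_\pi)$. By \eqref{eq:phi}, the event $\{U>c+1\}$ has probability at most $\epsilon$. On this event $X_\pi+U'\ge0$, and outside it $X_\pi+U'=V_\pi$. Therefore
\[
\E e^{-(X_\pi+U')/2}\le1-\mathsf h_\pi/2+\epsilon\le e^{\epsilon-\mathsf h_\pi/2}.
\]
It follows that
$\Xi=\frac1M\sum_{\pi\in\Pi}\exp\{\frac N2(\mathsf h_\pi-2\epsilon-\hat X_\pi-\hat U')\}$
has mean at most one. Keeping only the term of $\hat\pi$ gives
\begin{equation}\label{eq:mle}
\mathsf h_{\hat\pi}\le2\epsilon+\rho+\hat U'+\frac2N\log(M\Xi).
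\end{equation}
Since $\E U'\le\epsilon$ and $\E\log\Xi\le0$, we obtain $\E\mathsf h_{\hat\pi}\le3\epsilon+3\rho$.

For the high-probability bound, note that $x^2\le(2+x_+)\phi(x)$ for all real $x$. For $x\le0$ this is Taylor's inequality, and for $x\ge0$ it is equivalent to $e^{-x}\ge(2-x)/(2+x)$. As $\phi(U')\le\phi(U)$, it gives $\E U'^2\le4c\epsilon$. Apply \eqref{eq:bern} to $U'\le2c$ and Markov's inequality to $\Xi$, each at level $\delta/2$. Then \eqref{eq:mle} gives, with probability at least $1-\delta$,
\[
\mathsf h_{\hat\pi}\lesssim\epsilon+\rho+c\log(2/\delta)/N .
\]

Finally, $\Hel^2(\PP^\beta,\PP^\pi)\le13L\mathsf h_\pi$. This is Lemma~1 for segments and is immediate for trajectories. Hence
\[
\Gap(\hat\pi)\le H\min\big\{1,\sqrt{L\epsilon}+\sqrt{13L\mathsf h_{\hat\pi}}\big\}\lesssim H\,\Psi(\epsilon+\mathsf h_{\hat\pi}).
\]
Both claims follow from $\epsilon+\rho\lesssim\Delta$, using Jensen's inequality for \eqref{eq:mainE}. \hfill$\square$

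\subsection{Proof of Corollary 1}\label{app:cor}

(a) Let $\Pi'$ consist of $\pP$ and the approximating policies. Its midpoint defect is zero, because all its midpoints lie in $\Pi$. If $\tilde\pi\in\Pi'$ approximates $\hat\pi$, then $\widehat{\mathcal R}(\tilde\pi)\le\widehat{\mathcal R}(\pP)+1/(2N)$. Since $1/(2N)\le\rho$, Theorem~2 applies to $\tilde\pi$. The trajectory likelihood ratio between $\hat\pi$ and $\tilde\pi$ is at least $e^{-1/(2N)}$, so $\TV(\PP^{\hat\pi},\PP^{\tilde\pi})\le1/(2N)\le\Psi(\Delta)$.

\medskip
\noindent(b) Write $\pi_w\propto\pi_1\exp(\sum_jw_j\psi_j)$ with $\psi_j=\log(\pi_j/\pi_1)$. The loss is convex in $w$, with partial derivatives $\E_{a'\sim\pi_w}\psi_j(a'\mid z)-\psi_j(a\mid z)\in[-2c,2c]$. For linear losses with values in an interval of length $B$, exponential weights has regret at most $B\sqrt{(N/2)\log M}$ \citep[Theorem~2.2]{cbl2006}.

Run it on the sample gradients $\nabla_i$, evaluated at its iterates $w^i$. Let $\hat\pi=\pi_{\bar w}$, where $\bar w$ is the average iterate, and write $\pP=\pi_{w^*}$. By convexity,
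\[
g(\hat\pi)\le\frac1N\sum_i\big\langle\E[\nabla_i\mid w^i],\,w^i-w^*\big\rangle .
\]
Replacing each conditional mean by $\nabla_i$ changes the sum by a martingale with increments bounded by $8c$. The regret bound and Azuma's inequality give $g(\hat\pi)\lesssim c\sqrt{\log(M/\delta)/N}$ with probability at least $1-\delta$. The enlarged class is closed under midpoints and satisfies (A3) with $2c$. Apply Theorem~1 with $\kappa=0$.

\medskip
\noindent(c) This is the usual least-squares argument~\citep{lee1998}. Here $b(\pi)=\E\|\mu_\pi-\mu_{\pP}\|^2/(8\sigma_a^2)$ and $|X_\pi|\le R\|\mu_\pi-\mu_{\pP}\|/\sigma_a^2$. Thus (A3) holds with $c=1+R^2/\sigma_a^2$, and $\E X_\pi^2\le8c\,b(\pi)\le8c(\kappa+g(\pi)/2)$. The derivation of \eqref{eq:basic} does not use $\epsilon>c\rho$. With $\tau=1$ and $\rho=\log(2M/\delta)/N$, it gives $g(\hat\pi)\lesssim\kappa+c\rho$. Apply Theorem~1. \hfill$\square$

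\subsection{Proof of Theorem 3}\label{app:t3}

The construction has a \emph{decision} branch, which determines the return, and a \emph{probe} branch. In the probe branch the behavior policy takes actions that every policy in the class considers unlikely. Their loss is nearly linear in the policy parameter, so a bias too small to detect can determine the population policy.

\paragraph{Step 1: the instances.}
The parameters, chosen in Step~5, satisfy
\[
m\in[0,\tfrac18],\qquad\alpha\in(0,\tfrac14],\qquad\gamma\in[0,\tanh\alpha],\qquad t\in(0,\tfrac12],\qquad u\in(0,\tfrac c4].
\]
We also use one of two settings:
\[
\text{(i)}\ \ (p_0,C_0)=(1/2,\,1),\qquad\qquad\text{(ii)}\ \ (p_0,C_0)=(p/8,\,C_F/2),\ \text{ if }\epsilon>0 .
\]
Let $k=\lfloor\log_2M\rfloor\ge\frac12\log M$, and let $I$ be a large integer. Let $\mathcal H=\{K+1,\dots,H\}$ for segments and $\mathcal H=\{K+1\}$ for trajectories, and put $n=|\mathcal H|$. The instances are indexed by $\theta\in\{\pm1\}^k$ and $\sigma\in\{\pm1\}^I$. The predictor is constant.

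An episode starts with a uniform pair $(j,i)\in[k]\times[I]$. Every state displays this pair and the time. The first action selects one of three branches, which all later states record.
\begin{itemize}
\item \emph{Decision.} The state $s_2$, and no other, displays the key $\xi_2=\sigma_i$. At step $K+1$ an action in $\{\pm1\}$ is taken, and all later states record it.
\item \emph{Probe.} Each state $s_h$ with $h\ge2$ displays a fresh uniform sign $\xi_h$. At each step $h\in\mathcal H$ an action in $\{-1,0,1\}$ is taken, with no effect on the dynamics.
\item \emph{Idle.} Nothing further happens.
\end{itemize}
All other steps offer a single action. At a decision or probe action, put $\chi_h=\xi_{h-K+1}a_h$. The key it uses is displayed by the oldest state of the window $x_h$.

With $\lambda=te^{-u}/2$, define the behavior policy and the policies $\pi_v$, $v\in[-1,1]^k$, by the following probabilities.
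\begin{center}
\begin{tabular}{lcc}
\toprule
 & $\beta$ & $\pi_v$\\
\midrule
enter the decision branch & $p_0/C_0$ & $p_0$\\
enter the probe branch & $m$ & $m2^{-n}$\\
decision action $\pm1$ & $(1+\gamma\theta_j\chi_h)/2$ & $e^{\alpha v_j\chi_h}/(2\cosh\alpha v_j)$\\
probe action $0$ & $1/2$ & $1/(1+\lambda\cosh uv_j)$\\
probe action $\pm1$ & $(1+t\theta_j\chi_h)/4$ & $\frac\lambda2e^{uv_j\chi_h}/(1+\lambda\cosh uv_j)$\\
\bottomrule
\end{tabular}
\end{center}
The class is $\Pi=\{\pi_v:v\in\{\pm1\}^k\}$, so (A1) holds. Its geometric mixtures are the policies $\pi_v$ with $v\in[-1,1]^k$.

To obtain a common action space, take $[0,1]$ with Lebesgue measure. At each state, represent the available actions by disjoint intervals whose lengths are their probabilities under $\pi_0$, the policy with $v=0$. Let every policy be uniform within each interval. This changes no likelihood ratio and gives the learner no information. The log-density of $\pi_v$ becomes $\log(\pi_v/\pi_0)\in[-c/2,c/4]$. The loss of a sample involves at most one decision or probe action, so (A3) holds. The probabilities that it involves a decision action and a probe action are, respectively,
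\[
\bar p=\frac{p_0}{C_0L},\qquad\bar m=\frac{mn}{L}\in[m/2,m].
\]

\paragraph{Step 2: population policy and midpoint defect.}
Up to a constant, $\cE(\pi_v)$ equals $\frac1k\sum_j\varphi(\theta_jv_j)$, where
\[
\varphi(x)=\bar p\,\big[\log\cosh(\alpha x)-\alpha\gamma x\big]+\bar m\,\big[\log(1+\lambda\cosh ux)-utx/2\big].
\]
Our choices will make $\varphi(-1)-\varphi(1)=2\bar p\alpha\gamma+\bar mut$ positive, so $\pP=\pi_\theta$ is the unique minimizer. The function $\varphi$ is convex, and $\lambda\sinh u\le t/4$. Hence any geometric mixture improves on $\pi_\theta$ by at most
\begin{equation}\label{eq:lbkappa}
2\varphi'(1)_+\le2\big[\bar p\alpha(\tanh\alpha-\gamma)-\bar mut/4\big]_+ .
\end{equation}

\paragraph{Step 3: occupancy mismatch and approximation error.}
We bound $d\PP^{\pi_\theta}/d\PP^\beta$ on each branch. On the decision branch it is at most $C_0(1+\tanh\alpha)\le C_F$. On the probe branch each of the $n$ actions contributes a factor of at most $2$, because $\pi_\theta(\pm1)\le t/4\le(1-t)/4$. The ratio there is thus at most one. The idle probabilities $\iota_\beta$ and $\iota_\pi$ satisfy $\iota_\beta\ge3/8$ and $\iota_\pi\le\iota_\beta+m\le2\iota_\beta$. The ratio is therefore at most $C_F$ everywhere, which implies (A2).

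Next we bound the divergence at each kind of step. In setting (i), $\iota_\beta\le\iota_\pi$. In setting (ii), $\iota_\beta\le\iota_\pi+p_0$ and $\iota_\pi\ge3/4$, so $\iota_\beta\log(\iota_\beta/\iota_\pi)\le2p_0\le L\epsilon/4$. In both settings the divergence at the first step is at most $L\epsilon/4+mn\log2$.

At a decision action the two natural parameters differ by at most $\alpha$, and $(\log\cosh)''\le1$. The divergence is thus at most $\alpha^2/2$, and it is zero if $\gamma=\tanh\alpha$. At a probe action, $\pi_\theta(0)\ge4/5$, $\pi_\theta(\pm1)\ge te^{-2u}/5$ and $\beta(\pm1)\le3/8$, so the divergence is at most $2u+\log(2/t)$. In total,
\begin{equation}\label{eq:lbeps}
\cE(\pi_\theta)\le\frac\epsilon4+\bar p\alpha^2\,\mathbf 1\{\gamma<\tanh\alpha\}+m\Big(2u+\log\frac4t\Big).
\end{equation}

\paragraph{Step 4: testing.}
We show by Assouad's method that if
\begin{equation}\label{eq:info}
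\bar p\gamma^2+\bar mt^2\le\rho/12,
\end{equation}
then for $I$ large enough and $(\theta,\sigma)$ uniform, every learner has
\begin{equation}\label{eq:assouad}
\E\,\Gap(\hat\pi)\ge HG_*/32,\qquad\text{where }G_*=p_0\tanh\alpha .
\end{equation}

Consider first an ideal experiment in which each sample has its own independent uniform decision key. Relative to unbiased behavior, obtained by setting $\gamma=t=0$ in $\beta$, an episode has as its density the product of the factors $1+\gamma\theta_j\chi_h$ or $1+t\theta_j\chi_h$ over its decision or probe actions. Under unbiased behavior the keys are uniform and independent of each other and of the actions, given the branch.

A segment ending at step $h$ contains none of the keys $\xi_{h'-K+1}$ with $h'<h$. All factors from earlier steps therefore average to one. So, for both kinds of sample, the density of a sample is the single factor of the action scored in its loss, or one if there is no such action.

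Two sign variables with means $\pm x$ have divergence $x\log\frac{1+x}{1-x}\le3x^2$ for $0\le x\le1/2$. If $\theta$ and $\theta'$ differ in one coordinate, their ideal datasets thus have divergence at most
\[
\frac{3N}{k}\big(\bar p\gamma^2+\bar mt^2\big)\le\frac{\log M}{4k}\le\frac12 .
\]
By Pinsker's inequality their total variation distance is at most $1/2$. With $\sigma$ uniform, the real and ideal datasets can be coupled to agree unless two samples share the index $i$. This has probability at most $N^2/(2I)$. For $I\ge4N^2$, the real datasets under $\theta$ and $\theta'$ are therefore within total variation distance $3/4$.

For the returned policy, let $G(j,i,\xi)\in[-1,1]$ be the mean of $\xi a_{K+1}\mathbf 1\{\text{decision branch}\}$ in an episode that starts at $(j,i)$ and has key $\xi$. This function is determined by the policy alone. Put
\[
G_j=\frac1I\sum_iG(j,i,\sigma_i),\qquad\tilde G_j=\frac1{2I}\sum_{i,\xi}G(j,i,\xi).
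\]
For $\pi_\theta$ the value of $G_j$ is $G_*\theta_j$. Given $\zeta\in\{\pm1\}^k$, let the reward be $(1+\zeta_j\sigma_ia_{K+1})/2$ at decision-branch states with $h\ge K+2$, and $1/2$ elsewhere. There are $H-K-1\ge H/2$ such steps. Maximizing over $\zeta$ gives
\begin{equation}\label{eq:gapG}
\Gap(\hat\pi)\ge\frac H{4k}\sum_{j=1}^k|G_*\theta_j-G_j| .
\end{equation}

The statistic $\tilde G_j$ depends only on the data and the learner's randomness, and $|G_*-x|+|G_*+x|\ge2G_*$ for all $x$. Pairing each $\theta$ with its flip in coordinate $j$ yields $\E|G_*\theta_j-\tilde G_j|\ge G_*(1-3/4)$.

Given $\theta$, the data and the learner's randomness, the signs $\sigma_i$ at unsampled indices remain uniform. The conditional mean of $G_j$ is therefore within $N/I$ of $\tilde G_j$. By Jensen's inequality, $\E|G_*\theta_j-G_j|\ge G_*/4-N/I\ge G_*/8$ once $I\ge8N/G_*$. With \eqref{eq:gapG}, this proves \eqref{eq:assouad}.

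\paragraph{Step 5: choice of parameters.}
In each of the two cases below we define $\Gamma\gtrsim\min\{1,\Delta\}$ and set
\[
\alpha=\min\big\{1/4,\sqrt{\Gamma/\bar p}\big\},\qquad\text{so that }\bar p\alpha^2\le\Gamma .
\]
We must check \eqref{eq:info}, that \eqref{eq:lbkappa} is at most $\kappa$, and that \eqref{eq:lbeps} is at most $\epsilon$.

\medskip
\noindent\emph{Case A: $\omega\le\max\{\kappa,\rho\}$ or $\rho>1$.}
Take $m=0$, any admissible $t$ and $u$, and
\[
\Gamma=\max\{\kappa,\rho\}/12,\qquad\gamma=\min\big\{\tanh\alpha,\sqrt{\rho/(12\bar p)}\big\}>0 .
\]
Then \eqref{eq:info} holds. If $\kappa\le\rho$, then $\gamma=\tanh\alpha$, so \eqref{eq:lbkappa} is zero and \eqref{eq:lbeps} is $\epsilon/4$. If $\kappa>\rho$, then $\bar p\alpha^2\le\kappa/12$, so \eqref{eq:lbkappa} is at most $\kappa/6$ and \eqref{eq:lbeps} is at most $\epsilon/3$.

\medskip
\noindent\emph{Case B: $\omega>\max\{\kappa,\rho\}$ and $\rho\le1$.}
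Now $y=\epsilon/\rho>1$. Put
\[
c'=\min\{c,y\},\qquad\Lambda'=c'+\log(e+y)\in[2,3y],\qquad m_0=\min\{1,\epsilon/\Lambda'\}\ge\rho/3,
\]
and take
\[
m=m_0/8,\qquad t=\tfrac14\sqrt{\rho/m_0}<\tfrac12,\qquad u=c'/4,\qquad\gamma=0,\qquad\Gamma=\bar mut/4 .
\]
Then $\bar mt^2\le\rho/128$, which gives \eqref{eq:info}. The right side of \eqref{eq:lbkappa} is zero because $\bar p\alpha^2\le\Gamma$. Moreover,
\[
\frac{c'\sqrt{\rho m_0}}{1024}\le\Gamma\le\frac{c'\sqrt{\rho m_0}}{512}\le\frac{\sqrt{c'\rho\epsilon}}{512}\le\frac\epsilon{512}.
\]
Since $m_0/\rho\le y$, we have $2u+\log(4/t)\le\Lambda'+\log16\le3\Lambda'$. So \eqref{eq:lbeps} is at most $\epsilon/4+\epsilon/512+3\epsilon/8\le\epsilon$.

If $c'=c$, then $c'\sqrt{\rho m_0}$ is the minimum of the last two entries in the definition of $\omega$. If $c'=y$, it is at least $y\rho/\sqrt3=\epsilon/\sqrt3$. Either way, $\Gamma\gtrsim\omega\ge\Delta/3$.

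\paragraph{Step 6: conclusion.}
Since $\tanh\alpha\ge\alpha/2$, inequality \eqref{eq:assouad} gives an instance on which
\[
\E\,\Gap(\hat\pi)\gtrsim H\min\big\{p_0,\sqrt{p_0C_0L\Gamma}\big\}.
\]
This is of order $H\min\{1,\sqrt{L\Gamma}\}$ in setting (i), and of order $H\min\{p,\sqrt{pC_FL\Gamma}\}$ in setting (ii). Choosing the better setting gives a lower bound of order
\[
H\Psi(\Gamma)\gtrsim H\Psi(\min\{1,\Delta\})=H\Psi(\Delta).
\]
This proves Theorem~3. \hfill$\square$

\medskip
When $M=2$, inequality \eqref{eq:gapG} uses only two rewards per instance. One of them, fixed in advance, therefore satisfies $\E\big(J_r(\bar\pi^{\rm P})-J_r(\bar{\hat\pi})\big)_+\gtrsim H\Psi(\Delta)$.

\end{document}
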